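# Expectile regression is faithful under stochastic convexity, and quantile regression is not

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalized expectile and quantile regression are used to find the predictors that influence a conditional distribution. Their selection theory, however, usually assumes a correct model and concerns only the fitted level. We assume instead that $E\{(Y-t)_+\mid X=x\}$ is convex in each predictor, which allows arbitrary random coefficients, interactions of any order, and convex scale functions. For independent predictors that are unbounded in both directions, and under moment conditions, expectile regression on the predictors and their squares at any single level $\tau>1/2$ involves exactly the predictors on which the conditional distribution depends. The same holds for correlated normal predictors if cross products are included. The SCAD estimator recovers a fixed relevant set in high dimension. For independent predictors, with additive noise and further regularity conditions, it also detects heterogeneous effects at the minimax rate. Among homogeneous convex losses, only the expectile losses with $\tau\neq1/2$ are faithful in this sense. We also construct a heteroscedastic random coefficient model in which quadratic quantile regression misses the source of heteroscedasticity at every level simultaneously.

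**Keywords** Expectile regression · Faithfulness · Heteroscedasticity · Misspecification · Random coefficients · Variable selection

## 1 Introduction

A predictor can matter without moving the mean of the response. It may change the spread, act only through interactions, or have an effect that differs between individuals. Quantile regression (Koenker and Bassett 1978) and expectile regression (Newey and Powell 1987) are the standard ways of looking beyond the mean. Penalized versions have been developed by Wu and Liu (2009) and Wang et al. (2012) for quantiles, and by Gu and Zou (2016), Liao et al. (2019) and Man et al. (2022) for expectiles.

Liao et al. (2019) aim at the sparsity pattern of the entire conditional distribution. They argue that expectiles detect heteroscedasticity better than quantiles, at the price of sensitivity to outliers, and in their data analysis they fit the predictors together with their squares. Their oracle theorems recover the nonzero coefficients of a correctly specified linear expectile function. This leaves open whether the selected predictors are those on which the distribution depends, especially when the fitted function is wrong. We call a regression method *faithful* when they are.

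We prove that expectile regression is faithful over a nonparametric class of models defined by convexity in each predictor, and that the asymmetry of the squared loss is responsible. There are three groups of results.

(i) For unbounded independent or normal predictors, one quadratic expectile fit involves exactly the relevant predictors (Theorem 1). For unbounded predictors with any dependence whose density ratio is at most $\Gamma$, an additive fit misses no relevant predictor if $\tau/(1-\tau)>\Gamma$. This threshold is sharp (Theorem 2).

(ii) For independent or normal predictors, the SCAD estimator recovers a fixed relevant set when $p$ is much larger than $n$ (Theorem 3). For independent predictors, under additive noise and regularity conditions on the effects, it separates irrelevant, homogeneous and heterogeneous predictors at the optimal rate $\sqrt{\log p/n}$. It uses $2p+1$ columns whatever the order of the interactions (Theorem 4).

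(iii) A convex loss of polynomial growth is faithful for random slopes on a normal predictor if and only if its derivative is convex or concave and is not affine (Theorem 5). This excludes least squares and every loss with a bounded score. Using all quantile levels together does not repair quadratic quantile regression (Theorem 6).

The closest earlier result is that of Xu et al. (2016), from whom we take the word "faithful". Under a condition on the design density, they show that additive least squares retains every variable of a convex regression function. Their result concerns the mean, and covers neither scale effects nor a product such as $X_1X_2$.

Relating a transformed response or residual to quadratic functions of the predictors is an old device. It underlies tests and selection methods for linear random coefficient models (Breusch and Pagan 1979; Hermann and Holzmann 2024), principal Hessian directions (Li 1992), and screening in polynomial and index models (Andoni et al. 2014; Jiang and Liu 2014; Fan et al. 2016). Our proof shows that the normal equations of expectile regression contain this device. Theorem 5 is a regression counterpart of the characterization of expectiles as the coherent generalized quantiles (Bellini et al. 2014).

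Section 2 introduces the class of models. Section 3 gives the population and large-sample properties of expectile regression. Section 4 compares it with quantile regression and other losses, and Sect. 5 discusses limitations. All proofs are in the Appendix.

## 2 Expectile

The expectile loss and its score are
$$
\rho_\tau(r)=|\tau-I(r<0)|\,r^2,\qquad \psi_\tau(r)=\tfrac12\rho_\tau'(r)=(1-\tau)r+(2\tau-1)r_+ .
$$
Unless stated otherwise, $\tau\in(1/2,1)$ is fixed, so that $\psi_\tau$ is increasing and convex. Results for $\tau<1/2$ follow by applying ours to $-Y$.

Let $X=(X_1,\dots,X_p)^{\rm T}$ and assume $EY^2<\infty$. A *working model* is a closed linear space $V$ of square-integrable functions of $X$. By strong convexity, $E\rho_\tau(Y-f(X))$ has a unique minimizer $f_\tau$ in $V$. It is characterized by
$$
E\{v(X)\psi_\tau(Y-f_\tau(X))\}=0\qquad\text{for all }v\in V. \tag{1}
$$
In general $f_\tau$ is not the conditional expectile.

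We call $X_j$ *irrelevant* if $Y$ and $X_j$ are conditionally independent given the other predictors $X_{-j}$. The set of relevant predictors is $S$, and $q=|S|$. A function $f$ *omits* $X_j$ if $f(X)$ is almost surely a function of $X_{-j}$.

For a given $j$, write $x=(s,z)$ with $s=x_j$ and $z=x_{-j}$. Let $I(z)$ be the smallest interval carrying the conditional law of $X_j$ given $X_{-j}=z$, and put
$$
\pi(s,z,t)=E\{(Y-t)_+\mid X_j=s,\ X_{-j}=z\}.
$$

*Condition 1:* For some version of the conditional law of $Y$, the function $\pi(s,z,t)$ is finite and convex in $s\in I(z)$ for all $z$ and $t$. The *strong form* of the condition requires joint convexity in $(s,t)$.

This is a form of stochastic convexity (Shaked and Shanthikumar 1988), without monotonicity. It holds in the following models whenever the conditional means are finite.

* **Structural models.** Let $Y=g(X,U)$, where $U$ is independent of $X$ and $g$ is convex in each $x_j$ separately. Then $(g-t)_+$ is convex in $(x_j,t)$, so the strong form holds. This includes every model
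$$
Y=\sum_{J\subseteq\{1,\dots,p\}}B_J\prod_{j\in J}X_j \tag{2}
$$
whose coefficients are independent of $X$ and have an arbitrary joint law. The class (2) is closed under $Y\mapsto-Y$.
* **Location–scale models.** Let $Y=m(X)+\sigma(X)U$, where $U$ is centered and independent of $X$, and $m$ and $\sigma\ge0$ are convex in each coordinate. The strong form holds because $E(u+\sigma U)_+$ is convex in $(u,\sigma)$ and nondecreasing in both arguments.
* **Poisson regression.** Let the mean $\mu(x)$ be convex in each coordinate, as under the log link. The first two derivatives of $E(Y-t)_+$ in $\mu$ are expected first and second differences of $(y-t)_+$. They are nonnegative, so Condition 1 holds.

## 3 Penalized expectile regression

### 3.1 Population properties

We need one condition linking the design to the working model, and one nondegeneracy condition.

*Condition 2:* One of the following holds.

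(a) The predictors are independent with finite fourth moments, and $V$ is spanned by $1$ and all $x_k,x_k^2$.

(b) $X$ is normal with a nonsingular covariance matrix, and $V$ consists of all polynomials of degree at most two.

(c) $X$ has an arbitrary law, and $V$ contains the true conditional $\tau$th expectile function.

*Condition 3:* One of the following holds.

(a) $I(z)=\mathbb R$ for almost every $z$.

(b) The conditional law of $X_j$ has at least three support points for almost every $z$. Moreover $Y=Y_0+\epsilon$, where $Y_0$ satisfies the strong form of Condition 1, and $\epsilon$ is independent of $(X,Y_0)$ and has an everywhere positive density.

**Theorem 1** (Faithfulness). *Let $\tau\in(1/2,1)$. Assume Condition 2, and Conditions 1 and 3 for the predictor $X_j$.*

*(a) The fit $f_\tau$ omits $X_j$ if and only if $X_j$ is irrelevant.*

*(b) Under Condition 2(a) or 2(b) and the strong form of Condition 1, the coefficient $\gamma_j$ of $x_j^2$ in $f_\tau$ is nonnegative. It is zero if and only if $Y-bX_j$ and $X_j$ are conditionally independent given $X_{-j}$ for some $b$. Here $b$ is a constant under 2(a), and an affine function of $X_{-j}$ under 2(b).*

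Thus one level determines the sparsity pattern of the whole conditional distribution, and all levels $\tau>1/2$ give the same pattern. In the setting of part (b) with independent predictors, there are three cases. A predictor absent from the fit is irrelevant. A predictor that enters only linearly shifts the whole distribution at a constant rate. Every other predictor has a positive square term.

*Remark 1* Condition 3 cannot be dropped. Let $Y=(1+X)U$, where $X$ is uniform on $[0,1]$ and $U$ is independent of $X$ with $\tau$th expectile zero. Then $f_\tau=0$. Binary predictors must also be excluded: if $Y=X_1X_2$ with independent random signs, the additive fit is constant.

For other dependent designs, a more extreme level compensates for the dependence.

**Theorem 2** (Dependent predictors). *Assume Conditions 1 and 3(a) for $X_j$. Suppose that $(X_j,X_{-j})$ has a density $w$ with respect to the product of its two marginal laws, with $0<w_0\le w\le\Gamma w_0$. Let $V$ be the closure of the square-integrable additive functions $\sum_kf_k(x_k)$.*

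*(a) If $\tau/(1-\tau)>\Gamma$ and $X_j$ is relevant, then $f_\tau$ does not omit $X_j$.*

*(b) If $1\le\tau/(1-\tau)\le\Gamma$, there is a design satisfying these assumptions for which $Y=X_1X_2$ has $f_\tau=0$.*

### 3.2 Asymptotic properties

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, whose law may change with $n$. The predictors have mean zero and variance one. The column vector $\phi=(\phi_0,\dots,\phi_d)^{\rm T}$ consists of $\phi_0=1$, the $x_j$, and the following quadratic terms.

* Under Condition 2(a), they are $h_j=x_j^2-E(X_j^3)x_j-1$. For symmetric predictors these are the centered squares.
* Under Condition 2(b), they are $x_jx_k-E(X_jX_k)$ for $j\le k$.

Write $f_\tau=\phi^{\rm T}\theta^*$ and
$$
L_n(\theta)=\frac1{2n}\sum_{i=1}^n\rho_\tau\{y_i-\phi(x_i)^{\rm T}\theta\}.
$$
We use the SCAD penalty of Fan and Li (2001), with $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for a fixed $a>2$. The estimator is computed by local linear approximation (Zou and Li 2008):
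$$
\hat\theta^{(1)}\in\arg\min_\theta\Big\{L_n(\theta)+\lambda_0\sum_{k\ge1}|\theta_k|\Big\},\qquad
\hat\theta^{(m+1)}\in\arg\min_\theta\Big\{L_n(\theta)+\sum_{k\ge1}p_\lambda'(|\hat\theta_k^{(m)}|)\,|\theta_k|\Big\}.
$$
The choice $\lambda_0=\lambda$ gives the algorithm of Liao et al. (2019), up to the scaling of the loss. A smaller $\lambda_0$ gives the calibration of Wang et al. (2013).

*Condition 4:* We have $p\to\infty$ and $(\log p)^7=o(n)$. For a constant $K\ge1$, $EY^4\le K$ and $E\exp(X_j^2/K)\le2$ for all $j$, and the eigenvalues of $E\{\phi(X)\phi(X)^{\rm T}\}$ lie in $[1/K,K]$.

Under 2(a), the eigenvalue requirement only concerns the variances of the $h_j$. Under 2(b), it holds when the eigenvalues of ${\rm Cov}(X)$ are bounded away from zero and infinity.

**Theorem 3** (Oracle property). *Assume Condition 2(a) or 2(b), Condition 4, and Conditions 1 and 3 for every predictor. Suppose that $S$ and the law of $(X_S,Y)$ do not change with $n$. Let $A$ consist of the intercept and the support of $\theta^*$. There is a constant $C_1$ such that, if $\lambda_0\ge C_1\sqrt{\log p/n}$, $\lambda_0/\lambda\to0$ and $\lambda\to0$, the following hold for every $m\ge2$.*

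*(a) Sparsity: with probability tending to one, $\hat\theta^{(m)}$ is the unpenalized fit on the columns in $A$, and it involves exactly the predictors in $S$.*

*(b) Asymptotic normality: if $r=Y-f_\tau(X)$ satisfies $P(r=0)=0$, then*
$$
\sqrt n(\hat\theta_A^{(m)}-\theta_A^*)\xrightarrow{\mathcal L}N(0,H^{-1}\Omega H^{-1}),
$$
*where $H=E\{|\tau-I(r<0)|\phi_A\phi_A^{\rm T}\}$ and $\Omega=E\{\psi_\tau^2(r)\phi_A\phi_A^{\rm T}\}$.*

The next theorem lets $q$ grow and the effects shrink. It measures signal strength in the true model, so no lower bound on the coefficients $\theta^*$ is assumed.

*Condition 5:* $Y=g(X,U)+\epsilon$, where $X$, $U$ and $\epsilon$ are independent and $E|g(x,U)|<\infty$ for all $x\in\mathbb R^p$. The error $\epsilon$ has mean zero and a fixed bounded, continuous, positive density. For each $j$, one of the following holds.

(a) $g$ is affine in $x_j$.

(b) $X_j$ is normal and $g$ is convex in $x_j$.

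(c) $X_j$ is normal, $U$ is uniform on $(0,1)$, and $g(x,\cdot)$ is a quantile function. Moreover $g$ is locally absolutely continuous in $x_j$, and $g(X,U)$ satisfies the strong form of Condition 1.

Finally, the effect $D_j=\partial g(X,U)/\partial x_j$ satisfies $E(D_j-ED_j)^4\le K\,{\rm Var}(D_j)^2<\infty$.

In (2), $D_j$ is the individual marginal effect of $X_j$. In case (c), it is the true quantile slope of $Y-\epsilon$ at a random level and a random design point. Let $\hat b_j$ and $\hat\gamma_j$ denote the estimated coefficients of $x_j$ and $h_j$.

**Theorem 4** (Optimal rate). *Assume Conditions 2(a), 4 and 5. There are positive constants $C_1,C_2,c_1$, depending only on $\tau$, $K$ and the density of $\epsilon$, with the following property. If $\lambda_0=\lambda\ge C_1\sqrt{\log p/n}$ and $(q+1)\lambda\le c_1$, then with probability tending to one, (a) and (b) hold for all $j$ and all iterates $m\ge1$.*

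*(a) If $j\notin S$, then $\hat b_j=\hat\gamma_j=0$. If ${\rm Var}(D_j)=0$, then $\hat\gamma_j=0$.*

*(b) If ${\rm Var}(D_j)\ge C_2\lambda$, then $\hat\gamma_j\ne0$. If $ED_j^2\ge C_2\lambda$, then $(\hat b_j,\hat\gamma_j)\neq0$. If $D_j$ is constant and $|D_j|\ge C_2\lambda$, then $\hat b_j\ne0$.*

*(c) The order $\sqrt{\log p/n}$ cannot be improved. Let the predictors and $\epsilon$ be standard normal, let $v_n=\frac12\sqrt{\log p/n}$, and let $Y=BX_J+\epsilon$. Suppose that either $B=\pm\sqrt{v_n}$ with equal probabilities, or $B=v_n$. Then every estimator of $J$ errs with probability at least $1/2-o(1)$ for some $J$.*

*Remark 2* The constants do not depend on $q$. They depend on the order of the interactions only through the moment bounds. By comparison, model (2) may have $2^q$ nonzero random coefficients.

## 4 Comparison with quantile regression

We first determine which losses could replace $\rho_\tau$. Let $\rho$ be a convex function of at most polynomial growth with $\rho(r)\to\infty$ as $|r|\to\infty$, and let $\psi$ be its right derivative.

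Consider the models $Y=A+BX$, where $X\sim N(0,1)$ and $(A,B)$ is independent of $X$ and takes finitely many values. We call $\rho$ *faithful for random slopes* if, whenever $P(B\neq0)>0$, no constant minimizes $E\rho(Y-f(X))$ over quadratic polynomials $f$. These models are among the simplest covered by Theorem 1.

**Theorem 5** (Characterization). *The loss $\rho$ is faithful for random slopes if and only if $\psi$ is convex or concave and is not affine. In particular:*

*(a) No loss with a bounded score is faithful for random slopes.*

*(b) The homogeneous loss $|\tau-I(r<0)|\,|r|^k$, with $k\ge1$ and $0<\tau<1$, is faithful for random slopes if and only if $k=2$ and $\tau\ne1/2$.*

Liao et al. (2019) list sensitivity to outliers as a cost of expectile regression. Part (a) shows that an unbounded score is necessary for this guarantee.

True conditional quantiles determine the conditional distribution, so one might expect the whole quantile regression process to be faithful. It is not.

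**Theorem 6** (All quantile levels can fail). *There is a model $Y=A+BX+CZ$, where $X\sim N(0,1)$, a Bernoulli variable $Z$, and the vector $(A,B,C)$ are independent and have all moments finite, with the following properties.*

*(a) ${\rm Var}(Y\mid X=x,Z=z)=v_z+\eta x^2$ for constants $v_0,v_1$ and $\eta>0$.*

*(b) For every $\alpha\in(0,1)$, the population $\alpha$th quantile regression of $Y$ on $(1,Z,X,X^2)$ is unique and omits $X$. The same is true if $XZ$ is added.*

*(c) For every $\tau\ne1/2$, the population expectile regression on $(1,Z,X,X^2)$ has a nonzero coefficient on $X^2$.*

## 5 Discussion

The expectile score is convex for $\tau>1/2$. Its average therefore preserves the convexity in Condition 1, and contributions from different parts of the population cannot cancel in the normal equation of a square term. The quantile score is a step function. Theorem 6 shows that its contributions can cancel at all levels at once.

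The results have several limits. Conditions 1 and 3 are substantive; they exclude, for example, logistic regression on normal predictors. Theorem 2 is a population statement and does not prevent irrelevant predictors from entering. The optimal rate is proved only for independent predictors, and our columns use population moments of the predictors. Theorem 6 is an existence result and does not say how often quantile regression fails in practice. Optimal rates for dependent designs remain open.

## Appendix: Proofs of theorems

We write $\psi=\psi_\tau$, except in the proof of Theorem 5. The letters $c$ and $C$ denote positive constants that depend only on $\tau$, $K$ and, under Condition 5, the density of $\epsilon$. The first lemma is a classical sign-change argument; see Karlin and Novikoff (1963).

**Lemma 1** *Let $\nu$ be a law with at least three support points, $I$ the smallest interval carrying it, and $F$ a convex function on $I$.*

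*(i) If $F$ agrees $\nu$-almost everywhere with an affine function, then $F$ is affine on $I$.*

*(ii) Suppose that $\nu$ has a finite fourth moment and $F\in L^2(\nu)$. Let $h$ be the monic quadratic orthogonal to all affine functions. Then $\int hF\,d\nu\ge0$, with equality only if $F$ is affine on $I$.*

*Proof* A convex function that vanishes at three points vanishes between the outer two. A set of full measure contains at least three points, and its convex hull contains $I$. This gives (i).

The orthogonal polynomial $h$ has two distinct roots in the interior of $I$. Let $\ell$ be the affine function that agrees with $F$ at these roots. By convexity $h(F-\ell)\ge0$ on $I$, while $\int h\ell\,d\nu=0$. Equality forces $F=\ell$ almost everywhere, and (i) applies. □

### Proof of Theorem 1

Write $Z=X_{-j}$ and $f=f_\tau$. Under Conditions 2(a) and 2(b), the space $V$ is closed under $E(\cdot\mid Z)$. It also contains a function $h(s,z)$ that, for each $z$, is the polynomial of Lemma 1 for the conditional law of $X_j$. Under 2(b), this function is $\{s-E(X_j\mid Z=z)\}^2-{\rm Var}(X_j\mid Z)$.

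*Step 1.* Suppose that $Y'=Y-bX_j$ is conditionally independent of $X_j$ given $Z$, where $b=0$ or $b$ is as in part (b). The fit of $Y'$ is $f'=f-bx_j$. Jensen's inequality, used as in Li and Duan (1989), gives
$$
E\rho_\tau(Y'-f')\ge E\rho_\tau\{Y'-E(f'\mid Y',Z)\}=E\rho_\tau\{Y'-E(f'\mid Z)\}.
$$
Under 2(a) or 2(b), uniqueness yields $f'=E(f'\mid Z)$, so $f-bx_j$ omits $X_j$. Under 2(c) with $b=0$, the fit is the conditional expectile, which is a function of $Z$. This proves both "if" statements.

*Step 2.* Suppose either that $f$ omits $X_j$, or that we are in the setting of part (b) with $\gamma_j\le0$. Let $m(s,z)=E(Y\mid s,z)$, and put
$$
M(s,z)=m(s,z)-f(s,z),\qquad P(s,z)=\pi(s,z,f(s,z)).
$$
The function $m=\lim_{t\to-\infty}(\pi+t)$ is convex in $s$. Both $M$ and $P$ are convex in $s$ as well. In the first case this is immediate. In the second, $f$ is concave in $s$, while $\pi$ is jointly convex and nonincreasing in $t$. Moreover,
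$$
E\{\psi(Y-f)\mid s,z\}=(1-\tau)M(s,z)+(2\tau-1)P(s,z). \tag{3}
$$

Under 2(a) or 2(b), take $v=h$ in (1). By Lemma 1(ii), both $E(hM\mid Z)$ and $E(hP\mid Z)$ are nonnegative, so both vanish almost surely. Under 2(c), the left side of (3) vanishes almost surely and Lemma 1(i) applies. In all cases, $M(\cdot,z)$ and $P(\cdot,z)$ are affine on $I(z)$ for almost every $z$.

Since $m$ and $-f$ are convex in $s$ and their sum is affine, $f=f_0(z)+b(z)s$. In particular, $\gamma_j<0$ is impossible.

*Step 3.* Fix such a $z$, and write $f_0$ and $b$ for $f_0(z)$ and $b(z)$. Note that $b=0$ if $f$ omits $X_j$. The function $\tilde\pi(s,t)=\pi(s,z,t+bs)$ is convex in $s$. As a function of $t$, it determines the conditional law of $Y-bX_j$. We show that this law does not depend on $s$.

Under Condition 3(a), $\tilde\pi(s,f_0)=P(s,z)$ is affine and nonnegative on $\mathbb R$, hence constant. For every $t$,
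$$
\tilde\pi(s,t)\le\tilde\pi(s,f_0)+|t-f_0|.
$$
A convex function that is bounded above on $\mathbb R$ is constant. This proves the claim.

Under Condition 3(b), define $\tilde\pi_0$ in the same way from $Y_0$. It is jointly convex, and $P(s,z)=E\tilde\pi_0(s,f_0-\epsilon)$. For any three values of $s$, the convexity gap of $\tilde\pi_0(\cdot,t)$ is nonnegative and continuous in $t$. Its integral against a positive density is zero. Hence $\tilde\pi_0(\cdot,t)$ is affine for every $t$.

Let $s_0$ be an interior point of $I(z)$. A plane that supports $\tilde\pi_0$ at $(s_0,t)$ then supports it at $(s,t)$ for every $s\in I(z)$. Thus $\partial_t\tilde\pi_0(s,t)=\partial_t\tilde\pi_0(s_0,t)$ whenever both derivatives exist. These derivatives are the conditional distribution functions of $Y_0-bX_j$, minus one. So the conditional law of $Y_0-bX_j$, and therefore that of $Y-bX_j$, does not depend on $s$. This proves both "only if" statements. □

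### Proof of Theorem 2

(a) Suppose that $f_\tau$ omits $X_j$. Define $M$ and $P$ as above, let $N=P-M\ge0$, and let $\nu$ be the law of $X_{-j}$. The right side of (3) equals $\tau P-(1-\tau)N$. Since $V$ contains all square-integrable functions of $x_j$, Eq. (1) gives
$$
\int w(s,z)\{\tau P-(1-\tau)N\}(s,z)\,\nu(dz)=0
$$
for $s$ in a set $T$ of full probability. We may take $T$ so that $P(s,\cdot)$ and $N(s,\cdot)$ are $\nu$-integrable for $s\in T$. The bounds on $w$ imply $\tau\int P\,d\nu\le\Gamma(1-\tau)\int N\,d\nu$, that is,
$$
G(s):=\int\big[\{\tau-\Gamma(1-\tau)\}P+\Gamma(1-\tau)M\big](s,z)\,\nu(dz)\le0,\qquad s\in T.
$$

Both coefficients are positive, so $G$ is convex on $T$. As $T$ is unbounded in both directions, $G$ is constant on $T$. Take triples in $T$ with a fixed middle point and outer points tending to $\pm\infty$. For almost every $z$, the convexity gaps of $P(\cdot,z)$ vanish on all these triples. Hence $P(\cdot,z)$ is affine on $\mathbb R$. Step 3 of the preceding proof shows that $X_j$ is irrelevant.

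(b) Let $(X_1,X_2)$ have density $w$ with respect to the standard bivariate normal law, where $w=2(1-\tau)$ if $x_1x_2>0$ and $w=2\tau$ otherwise. Both marginals are standard normal, and $\max w/\min w=\tau/(1-\tau)\le\Gamma$. We have
$$
w(x)\psi(x_1x_2)=2\tau(1-\tau)x_1x_2,
$$
which is orthogonal to all additive functions under the standard normal law. Thus $f=0$ satisfies (1). □

### Proof of Theorem 3

Let $L=EL_n$. We have $\nabla L(\theta^*)=0$, and the slopes of $\psi$ lie in $[1-\tau,\tau]$. Condition 4 therefore gives
$$
\Delta^{\rm T}\nabla L(\theta^*+\Delta)\ge c\|\Delta\|_2^2,\qquad \|\nabla L(\theta^*+\Delta)\|_\infty\le C\|\Delta\|_2. \tag{4}
$$

**Lemma 2** *Assume Condition 2(a) or 2(b), and Condition 4. For a suitable constant $C_0$ and $\delta_n=C_0\sqrt{\log p/n}$, with probability tending to one,*
$$
\sup_{\|\Delta\|_1\le1}\|\nabla L_n(\theta^*+\Delta)-\nabla L(\theta^*+\Delta)\|_\infty\le\delta_n. \tag{5}
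$$

*Proof* Comparing $f_\tau$ with the zero function gives $Ef_\tau^2\le C$. It follows that $Ef_\tau^4\le C$. Under 2(a), this comes from expanding the fourth power of a sum of independent terms. Under 2(b), it is the equivalence of moments of Gaussian quadratics. Thus $r=Y-f_\tau$ has a bounded fourth moment, and $n^{-1}\sum_i|r_i|^3\le C$ with probability tending to one.

Also, $\max_{i,j}x_{ij}^2\le2K\log(np)$ with probability tending to one. Apply Bernstein's inequality to the truncated variables $x_{ij}^{12}$ and use $(\log p)^7=o(n)$. This gives $\max_kn^{-1}\sum_i\phi_k(x_i)^6\le C$ with probability tending to one.

Condition on data satisfying these two bounds. For independent random signs $e_i$, put
$$
W_k=\sup_{\|\Delta\|_1\le1}\Big|\frac1n\sum_ie_i\phi_k(x_i)\,\psi\{r_i-\phi(x_i)^{\rm T}\Delta\}\Big|.
$$
The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) and the sub-Gaussian maximal inequality give
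$$
E_eW_k\le\frac C{\sqrt n}+2E_e\Big\|\frac1n\sum_ie_i\phi_k(x_i)\phi(x_i)\Big\|_\infty\le C\sqrt{\frac{\log p}n}.
$$
By Hölder's inequality, $W_k$ is a convex function of $e$ with Lipschitz constant at most $C/\sqrt n$. Hence $P_e(W_k>E_eW_k+t)\le\exp(-cnt^2)$ (Boucheron et al. 2013, Theorem 6.10). A union bound over the $O(p^2)$ columns gives $P(\max_kW_k>\delta_n/4)\to0$ for large $C_0$.

Finally, the summands in (5) have uniformly bounded variances and $n\delta_n^2\to\infty$. By symmetrization for probabilities (Pollard 1984, Sect. II.3), the probability that (5) fails is at most $4P(\max_kW_k>\delta_n/4)$. □

**Lemma 3** *Assume (4) and (5). Let $A$ contain the intercept and the support of $\theta^*$, and let $0\le\mu_k\le\mu$ for $k\in A$. Suppose that $|A|(\mu+\delta_n)$ is below a sufficiently small constant. Then $L_n(\theta)+\sum_{k\in A}\mu_k|\theta_k|$ attains its minimum among vectors supported on $A$, and every minimizer $\tilde\theta$ satisfies*
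$$
\|\tilde\theta-\theta^*\|_2\le C|A|^{1/2}(\mu+\delta_n),\qquad\|\tilde\theta-\theta^*\|_1\le1.
$$
*If also $|\partial_kL_n(\tilde\theta)|<\lambda$ for all $k\notin A$, these vectors are exactly the unrestricted minimizers after $\lambda\sum_{k\notin A}|\theta_k|$ is added to the objective.*

*Proof* Let $\Delta$ be supported on $A$ with $\|\Delta\|_1\le1$. Along the ray $\theta^*+t\Delta$, the one-sided derivatives of the objective at $t=1$ are at least $c\|\Delta\|_2^2-(\mu+\delta_n)\|\Delta\|_1$. This is positive on the sphere $\|\Delta\|_2=2|A|^{1/2}(\mu+\delta_n)/c$, which lies inside the unit $\ell_1$ ball. Convexity proves the first claim.

Under the last assumption, $\tilde\theta$ satisfies the optimality conditions of the unrestricted problem. Since $\rho_\tau$ is strictly convex, all minimizers of that problem have the same fitted values, and hence the same gradient. The strict inequalities force them to vanish outside $A$. □

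We now argue as in Fan et al. (2014). By Theorem 1, $f_\tau$ involves exactly the predictors in $S$. It is therefore determined by the law of $(X_S,Y)$, so $A$ and $\theta_A^*$ are fixed.

Work on the event (5), and take $C_1\ge2C_0$. For $\|\Delta\|_1\le1$, the radial derivatives of the LASSO objective at $\theta^*+\Delta$ are at least
$$
c\|\Delta\|_2^2-\delta_n\|\Delta\|_1+\lambda_0(\|\Delta\|_1-2\|\Delta_A\|_1)\ge\frac{\lambda_0}2\|\Delta\|_1-\frac{\lambda_0^2|A|}c.
$$
Hence $\|\hat\theta^{(1)}-\theta^*\|_1=O(\lambda_0)=o(\lambda)$. For large $n$, the next step therefore has penalty zero on $A$ and $\lambda$ elsewhere.

Lemma 3 with $\mu=0$, together with (4) and (5), shows that the unpenalized fit $\tilde\theta$ on $A$ satisfies $\|\nabla L_n(\tilde\theta)\|_\infty=O(\delta_n)<\lambda$. This fit is unique with probability tending to one, since the sample Gram matrix on $A$ converges to a nonsingular limit. Thus $\hat\theta^{(2)}=\tilde\theta$. As $\|\tilde\theta-\theta^*\|_2=O(\delta_n)$, all later steps use the same penalties. This proves (a).

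Part (b) now concerns a convex M-estimator of fixed dimension. Its score is square integrable near $\theta_A^*$. Since $P(r=0)=0$, its risk is twice differentiable at $\theta_A^*$ with positive definite Hessian $H$. Under these conditions (Niemiro 1992),
$$
\sqrt n(\tilde\theta_A-\theta_A^*)=H^{-1}n^{-1/2}\sum_i\phi_A(x_i)\psi(r_i)+o_p(1),
$$
and the central limit theorem applies. □

### Proof of Theorem 4

The main step is a quantitative form of Theorem 1 that holds at every candidate fit.

**Lemma 4** *Assume Conditions 2(a), 4 and 5. Let $f\in V$ satisfy $Ef^2\le C$ and be affine in $x_j$ with slope $b$. Then*
$$
E\{h_j\psi(Y-f)\}\ge c\,E(D_j-b)^2. \tag{6}
$$
*If $D_j$ equals a constant $d_j$, then also*
$$
E\{h_j\psi(Y-f)\}\le C(d_j-b)^2,\qquad|E\{X_j\psi(Y-f)\}|\ge(1-\tau)|d_j-b|. \tag{7}
$$

*Proof* Let $k(t)=E\{h_j(X_j-t)_+\}$, which is nonnegative by Lemma 1. By orthogonality, $k(t)$ also equals $E\{h_j(t-X_j)_+\}$. For a convex $F$ on $\mathbb R$ with $EF(X_j)^2<\infty$, Taylor's formula and Fubini's theorem give
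$$
E\{h_jF(X_j)\}=\int k(t)\,F''(dt). \tag{8}
$$
This is a biasing identity of the type studied by Goldstein and Reinert (2005). Taking $F=s^2/2$ and $F=s^4/12$ shows that $c\le\int k\le C$ and $\int t^2k(t)\,dt\le C$. If $X_j$ is normal, then $k$ is the standard normal density.

Put $\bar\psi(t)=E\psi(t+\epsilon)$. Then $1-\tau\le\bar\psi'\le\tau$. The second derivative $\bar\psi''(t)$ is $2\tau-1$ times the density of $\epsilon$ at $-t$, so it is bounded, continuous and positive. Fix $z$, and let
$$
R(s)=g(s,z,U)-f(s,z),\qquad G(s)=E_U\bar\psi(R(s)).
$$
The strong form of Condition 1 holds, so $G$ is convex by (3).

For any $s_0$, the function $T(s)=E_U\{\bar\psi'(R(s_0))R(s)\}$ is convex. Under Condition 5(a) or 5(b), this is because $R$ is convex and $\bar\psi'>0$. Under 5(c), the weight $\bar\psi'(R(s_0))$ is positive, bounded and nondecreasing in $U$. Up to an affine term, $T$ is then a nonnegative mixture of the functions
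$$
\int_\alpha^1g(s,z,u)\,du=\inf_t\big[(1-\alpha)t+E\{g(s,z,U)-t\}_+\big],\qquad0\le\alpha<1.
$$
These are convex in $s$, being partial infima of jointly convex functions.

Now $G(s)-G(s_0)-\{T(s)-T(s_0)\}$ is the expectation of the nonnegative first-order Taylor remainder of $\bar\psi$ at $R(s_0)$. Add this identity at $s=s_0\pm\delta$, divide by $\delta^2$, and let $\delta\to0$. The convexity of $T$ and Fatou's lemma give
$$
G''(s_0)\ge E_U\{\bar\psi''(R(s_0))\,R'(s_0)^2\}\qquad\text{for almost every }s_0.
$$
The singular part of the measure $G''$ is nonnegative. Applying (8) and averaging over $z$ therefore yields
$$
E\{h_j\psi(Y-f)\}\ge c\,E\{\bar\psi''(R^*)(D^*-b)^2\}. \tag{9}
$$
Here $R^*$ and $D^*$ are $g-f$ and $D_j$ with $X_j$ replaced by an independent variable whose density is proportional to $k$.

If $X_j$ is normal, this replacement changes no distribution. Otherwise $g-f=R_0+(D_j-b)X_j$, where $(R_0,D_j)$ does not involve $X_j$, and
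$$
ER_0^2+E(D_j-b)^2=E(g-f)^2\le C.
$$
In both cases $D^*$ has the law of $D_j$, and $E(R^*)^2\le C$.

Condition 5 implies $E(D_j-b)^4\le8K\{E(D_j-b)^2\}^2$. By the Cauchy–Schwarz and Chebyshev inequalities, there is a constant $t_0$ such that
$$
E\{(D^*-b)^2I(|R^*|>t_0)\}\le\tfrac12E(D_j-b)^2.
$$
Since $\bar\psi''$ is bounded below on $[-t_0,t_0]$, inequality (9) gives (6).

If $D_j=d_j$, then $R(s)=R(0)+(d_j-b)s$. Hence $G''\le C(d_j-b)^2$, and (8) gives the first part of (7). For the second, write $Y-f=W+(d_j-b)X_j$ with $W$ independent of $X_j$. Then $E\{X_j\psi(W)\}=0$, and the slopes of $\psi$ are at least $1-\tau$. □

If $D_j=0$, then $X_j$ is irrelevant. Conversely, an irrelevant predictor is independent of $(Y,X_{-j})$, and (6) with $f=0$ then forces $D_j=0$. So $S=\{j:ED_j^2>0\}$.

Let $A$ consist of the intercept, the columns $x_j$ with $j\in S$, and the columns $h_j$ with ${\rm Var}(D_j)>0$. Then $|A|\le2q+1$. By Step 1 in the proof of Theorem 1, $\theta^*$ is supported on $A$, and its coefficient on $x_j$ equals $d_j$ whenever $D_j=d_j$ is constant.

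(a) We use the primal–dual witness method (Wainwright 2009). Work on the event (5), with $C_1=4C_0$. Let $\tilde\theta$ be a restricted minimizer in Lemma 3 with arbitrary penalties $\mu_k\in[0,\lambda]$. Then $\|\tilde\theta-\theta^*\|_2^2\le C(q+1)\lambda^2$.

There are two kinds of columns outside $A$. For $x_j$ with $j\notin S$, the corresponding entry of $\nabla L(\tilde\theta)$ is zero by independence. For $h_j$ with $D_j$ constant, (6) and (7) bound its absolute value by $C(q+1)\lambda^2$. This is at most $\lambda/4$ when $c_1$ is small.

By (5), $|\partial_kL_n(\tilde\theta)|\le\lambda/2$ for all $k\notin A$. Since $p_\lambda'(0)=\lambda$, Lemma 3 and induction show that every iterate is supported on $A$ and lies within $\ell_1$ distance one of $\theta^*$.

(b) Every iterate $\hat\theta$ satisfies $\|\nabla L_n(\hat\theta)\|_\infty\le\lambda$, and hence $\|\nabla L(\hat\theta)\|_\infty\le2\lambda$. Its fitted function has bounded $L^2$ norm, so Lemma 4 applies.

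If $\hat\gamma_j=0$, then (6) gives $E(D_j-\hat b_j)^2\le C\lambda$, where the expectation is taken with $\hat b_j$ fixed. Thus ${\rm Var}(D_j)\le C\lambda$, and $ED_j^2\le C\lambda$ if also $\hat b_j=0$. If $D_j$ is constant and $\hat b_j=0$, then part (a) and (7) give $|D_j|\le C\lambda$. Taking $C_2>C$ proves (b).

(c) Let $P_J$ be the law of one observation, and $P_0$ the law when $Y=\epsilon$. For $B=\pm\sqrt{v_n}$ and large $n$,
$$
\chi^2(P_J,P_0)=E\cosh(v_nX_1^2)-1=\tfrac12\{(1-2v_n)^{-1/2}+(1+2v_n)^{-1/2}\}-1\le2v_n^2.
$$
For $B=v_n$, the Kullback–Leibler divergence is $v_n^2/2$. In both cases, when $J$ is uniform, the mutual information between $J$ and the sample is at most $2nv_n^2=\frac12\log p$. Fano's inequality gives an average error probability of at least $1/2-\log2/\log p$. □

### Proof of Theorem 5

Suppose that $\psi$ is convex and not affine. It is then continuous. If a constant $t$ is a minimizer, differentiation gives
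$$
E\{(X^2-1)\psi(A-t+BX)\}=0.
$$
Apply Lemma 1 conditionally on $(A,B)$. The map $x\mapsto\psi(A-t+Bx)$ must be affine almost surely, so $B=0$ almost surely. The concave case is the same.

For the converse, let $\psi^v(u)=E\psi(u+vX)$ for $v>0$. Gaussian integration by parts gives
$$
J(u,v):=E\{(X^2-1)\psi(u+vX)\}=v^2(\psi^v)''(u),
$$
and $J$ is continuous on $\mathbb R\times(0,\infty)$.

Suppose that $J(u,v)=0$ at some point. Choose $u_-$ and $u_+$ with $\psi(u_-)<0<\psi(u_+)$. Let $(A,B)$ take the values $(u,v)$ and $(u,-v)$ with equal small positive probabilities. Divide the remaining mass between $(u_-,0)$ and $(u_+,0)$ so that $E\psi(Y)=0$. Then $E\{X\psi(Y)\}=0$ by symmetry, and $E\{(X^2-1)\psi(Y)\}=0$ by the choice of $(u,v)$. Since
$$
\rho(Y-f)\ge\rho(Y)-\psi(Y)f,
$$
the zero function is a minimizer, and $\rho$ is not faithful.

For a faithful loss, $J$ therefore has a constant nonzero sign. Thus $\psi$ is not affine, and the functions $\psi^v$ are all convex or all concave. The same holds for their pointwise limit $\{\psi(u-)+\psi(u)\}/2$ as $v\to0$. That limit is then continuous, so it equals $\psi$. This proves the equivalence.

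A bounded convex or concave function on $\mathbb R$ is constant, which gives (a). For (b), the score is discontinuous when $k=1$. When $k>1$ and $k\ne2$, it is strictly convex on one half-line and strictly concave on the other. When $k=2$, it is convex or concave, and it is affine only for $\tau=1/2$. □

### Proof of Theorem 6

*Step 1.* We construct positive integrable functions $g_0,g_1$ and an increasing bijection $T$ of $\mathbb R$ such that
$$
g_0'(y)+g_1'(T(y))=0\qquad\text{for all }y. \tag{10}
$$
For small $\delta>0$, put
$$
w(y)={\rm sech}(\delta y),\qquad g_0(y)=w(y)(2+\cos y),\qquad u=g_0'/w .
$$
The function $u$ is odd, and $u(y)=-\sin y+O(\delta)$ uniformly in $y$. Define
$$
T(y)=y-8\int_0^y\frac{w'}w\,u,\qquad H(y)=8\int_{-\infty}^yw'u^2-g_0(y).
$$
Then $T'=1+O(\delta)$ and $H'=8w'u^2-wu=-g_0'T'$.

Since $w'u^2$ is odd, $H$ is even. For $y\le0$ we have $0\le w'\le\delta w$, $|w''|\le\delta^2w$, and $\int_{-\infty}^yw\le2w(y)/\delta$. Integration by parts gives $\int_{-\infty}^yw'(t)\cos2t\,dt=O(\delta)w(y)$. As $u^2=(1-\cos2y)/2+O(\delta)$, it follows that
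$$
H(y)=w(y)\{2-\cos y+O(\delta)\}
$$
uniformly on $\mathbb R$.

Fix $\delta$ so that $H\ge w/2$ and $1/2\le T'\le3/2$. Then $g_1=H\circ T^{-1}$ satisfies (10). All derivatives of $T$ are bounded, and each derivative of $g_0$ or $H$ is bounded by a multiple of $w$. Hence $g_0$ and $g_1$ decay exponentially, and $|g_z^{(k)}|/g_z$ is bounded for $k\le4$ and $z=0,1$.

*Step 2.* Let $c_z=\int g_z$. For small $\eta>0$, the function
$$
m_z=(g_z-2\eta g_z''+\eta^2g_z'''')/c_z
$$
is a positive probability density. Let $A_z'$ have density $m_z$. Let $B'$ be symmetric, with $B'^2/2$ exponential of mean $\eta$. Take $A_0',A_1',B'$ and $X$ independent. Then
$$
E\{(X^2-1)e^{i\omega B'X}\}=-\omega^2E\big(B'^2e^{-\omega^2B'^2/2}\big)=-\frac{2\eta\omega^2}{(1+\eta\omega^2)^2}.
$$
The Fourier transform of $m_z$ is $(1+\eta\omega^2)^2\hat g_z(\omega)/c_z$. The product of these two expressions is the transform of $2\eta g_z''/c_z$. Therefore
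$$
E\{(X^2-1)I(A_z'+B'X\le y)\}=2\eta g_z'(y)/c_z. \tag{11}
$$
Let $\mu_z$ be the law of $A_z'+B'X$.

*Step 3.* Define $(A_0,A_1,B)$, independently of $X$, as an equal mixture of two populations. In the first, it has the law of $(A_0',A_1',B')$. In the second, $B=0$, $T(A_0)\sim\mu_1$ and $T^{-1}(A_1)\sim\mu_0$.

Let $Z$ be independent of everything else, with $P(Z=z)=c_z/(c_0+c_1)$. Put $A=A_0$ and $C=A_1-A_0$, so that $Y=A_Z+BX$. All moments are finite. Given $(A_0,A_1)$, the slope $B$ is symmetric, and $EB^2=\eta$. This proves (a).

Write $T\mu$ for the image of a law $\mu$ under $T$. The law of $Y$ given $Z=0$ is $(\mu_0+T^{-1}\mu_1)/2$. The law given $Z=1$ is $(\mu_1+T\mu_0)/2$, which is the image of the former under $T$. Their $\alpha$th quantiles thus satisfy $q_1=T(q_0)$.

The function $z\mapsto q_z$ is affine on $\{0,1\}$. We check that it satisfies the quantile regression equations
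$$
E\big[v(X,Z)\{\alpha-I(Y\le q_Z)\}\big]=0.
$$
They hold for $v=1$ and $v=z$ by the definition of $q_z$. They hold for $v=x$ and $v=xz$ by the symmetry $(X,B)\mapsto(-X,-B)$. For $v=x^2-1$, the second population contributes zero, and (10) and (11) give
$$
E\{(X^2-1)I(Y\le q_Z)\}=\frac{\eta}{c_0+c_1}\{g_0'(q_0)+g_1'(T(q_0))\}=0 .
$$
The conditional density of $Y$ given $(X,Z)$ is everywhere positive, so the quantile risk is strictly convex. This proves (b).

Part (c) follows from part (a) and Theorem 1(b), applied to $Y$ when $\tau>1/2$ and to $-Y$ when $\tau<1/2$. □
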